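# Ising spin glasses and their related Ising models: prescribed phases on decorated Bethe lattices and one-sided bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ostilli has proposed that, on graphs where the overlap of two long random paths has an exponential tail, a symmetric spin glass orders exactly when $\mathbb E\tanh^2(\beta J)$ exceeds the critical value of $\tanh(\beta J)$ for the ferromagnet. We show that at most one half of this mapping can survive. Take two disjoint, weakly compact sets of nondegenerate symmetric laws of $\beta J$ with finite variance, the first lying inside the spin glass phase of a Bethe lattice. We construct a quasi-transitive graph which satisfies the overlap condition, has an Ising critical point arbitrarily close to that of the Bethe lattice, and is a spin glass on the first set and a paramagnet on the second. In particular, with Gaussian couplings, order can be lost and regained any given number of times on cooling. In the other direction, for centred Gaussian couplings on any simple graph with $N$ vertices, we bound the squared correlations, up to a factor 2 and an error $2\beta^2/N^2$, by the correlations of the ferromagnet with coupling $\beta^2\log N$. On two-terminal series-parallel graphs the one-sided mapping holds exactly. Whether the logarithm can be removed in general remains open.

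## 1. Introduction

In Refs. [1–3], Ostilli proposed to read the upper critical surface of an Ising spin glass from a non random model on the same graph, the *related Ising model*. In Ref. [3] this mapping is derived, by the replica method, for graphs that are *infinite dimensional in the broad sense*, that is, for which the overlap of two long paths has an exponential tail. Such graphs may contain many loops. For symmetric couplings the mapping makes two claims: there is no order above the predicted temperature, and there is order below it. In this paper we ask how far each claim can be pushed.

For the second claim we find that loops do much more than shift the critical point. On graphs satisfying the overlap condition, the phase can be prescribed freely on compact sets of coupling distributions inside the predicted ordered region, while the Ising critical point stays almost fixed. Hence the mapping cannot be repaired by asking for a finite number of further moments, and order need not be monotone in the temperature. The mechanism is that strengthening some bonds of a spin glass can weaken its correlations by an arbitrarily large amount.

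Reentrance is classical for decorated lattices with deterministic competing couplings [4]. For quenched couplings, Contucci, Unguendoli and Vernia [5] found that bond energies need not be monotone in the strength of other bonds or in the volume. The closest result we know is due to Pei [6], who gave a computer-assisted proof that *ferromagnetic* order is lost on cooling on a decorated square lattice with strongly biased $\pm J$ couplings. Our result concerns spin glass order and covers every symmetric law of finite variance, including the Gaussian one.

For the first claim we prove a lower bound on the inverse temperature needed for order. The standard comparison valid on every graph uses the ferromagnet with couplings $\beta|J_b|$ [7], so it has the wrong power of $\beta$. The power $\beta^2$ was obtained by Fröhlich and Zegarlinski [8] under a summability condition on the variances. On the Nishimori line it follows on every graph from the information-percolation bound of Abbe and Boix [9] and Polyanskiy and Wu [10]. We transfer that bound to the symmetric Gaussian model, at the price of a logarithm.

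The models are defined in Sec. 2, and the overlap condition is checked in Sec. 3. The results are stated in Sec. 4. Secs. 5–7 contain the construction and Sec. 8 the bound for Gaussian couplings. Conclusions are drawn in Sec. 9.

## 2. Models

For a bond $b=(i,j)$ of a finite graph put $\sigma_b=\sigma_i\sigma_j$. The Gibbs weight is $\exp(\sum_bK_b\sigma_b)$, with $K_b=\beta J_b$. Unless otherwise stated, the $K_b$ are independent with a common law $\mu$, which thus includes the temperature.

Let $\mathcal M$ be the set of symmetric laws $\mu\neq\delta_0$ of finite variance, with the topology of weak convergence. We put
$$w(\mu)=\mathbb E\tanh^2K,\qquad v(\mu)=\mathbb EK^2. \tag{1}$$
The related Ising model has $\tanh K_b=z>0$ on every bond. Its averages are written $\langle\cdot\rangle_I$, and its critical point on an infinite graph is $z_c$. According to the mapping, the spin glass phase is the region
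$$w(\mu)>z_c. \tag{2}$$

A *cell* $C$ is a finite connected graph with two distinct terminals $x,y$. Multiple bonds are allowed. Let $Z_\pm$ be its partition function restricted to $\sigma_x\sigma_y=\pm1$, and define
$$k_C=\tfrac12\log\frac{Z_+}{Z_-},\qquad q_C(\mu)=\mathbb E\tanh^2k_C,\qquad v_C(\mu)=\mathbb Ek_C^2. \tag{3}$$
Thus $q_C=\mathbb E\langle\sigma_x\sigma_y\rangle^2$. We write $z_C(z)=\langle\sigma_x\sigma_y\rangle_I$ for the ferromagnetic correlation, which increases with $z$ by Griffiths' inequality.

When it is attached to a larger graph by its terminals, a cell acts as one bond with coupling $k_C$. Reversing $\sigma_x$ shows that $k_C$ has a symmetric law and that
$$|k_C|\le\sum_{b\ni x}|K_b|. \tag{4}$$
So $v_C$ is finite on $\mathcal M$. The function $q_C$ is continuous on $\mathcal M$, being the expectation of a bounded continuous function of finitely many couplings.

## 3. Infinite dimensionality

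Let $p(l_1,l_2;l)$ be the probability that two independent uniform self-avoiding paths, of lengths $l_1$ and $l_2$, share $l$ bonds. As in the examples of Ref. [3], the paths start from a common root. The condition of Ref. [3] is that, for some $a>0$ and $l_0$,
$$p(l_1,l_2;l)\le c_{l_1,l_2}e^{-al}\quad(l>l_0),\qquad c_{l_1,l_2}^{-1}=\sum_{l'=0}^{\min(l_1,l_2)}e^{-al'}. \tag{5}$$

Let $T_d$ be the Bethe lattice of degree $d+1$, with $d\ge2$ and root $o$. Let $C$ be a cell with $m$ bonds and with an automorphism exchanging its terminals. Replacing each bond of $T_d$ by $C$ gives a quasi-transitive graph $T_d[C]$.

This graph satisfies Eq. (5). Indeed, the terminals are cut vertices, so the cells visited by a path from $o$ follow a geodesic of $T_d$. By symmetry, this geodesic is uniform given its length. Two independent paths therefore share at least $j$ cells with probability at most $d^{-j}$, and
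$$p(l_1,l_2;l)\le d^{-l/m}.$$
Since $c_{l_1,l_2}\ge1-e^{-a}$, Eq. (5) holds with $a=(\log d)/(2m)$.

Let $G_n$ be the union of the cells within tree distance $n$ of $o$. With free boundary conditions its partition function factorizes over the cells, so the free energy densities exist along $G_n$.

Now fix the outermost terminals of $G_n$ to $+1$ and put $Q_n=\mathbb E\langle\sigma_o\rangle^2$. By gauge invariance, any other non random choice of their values gives the same $Q_n$. We say that there is *spin glass order* if $\inf_nQ_n>0$. We say that the system is *paramagnetic* if $Q_n\to0$ exponentially and the free-boundary susceptibility $\chi_{SG}=\sum_y\mathbb E\langle\sigma_o\sigma_y\rangle^2$ is finite.

## 4. The limits of the mapping

Our main result is that a finite cell can select any compact set of distributions and reject any other, while the ferromagnet sees it as an almost perfect bond.

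**Theorem 1.** *Let $A,B\subset\mathcal M$ be nonempty, disjoint and compact, and let $0<\epsilon<1$. There is a cell $C$ without multiple bonds such that*
$$q_C>1-\epsilon\ \text{ on }A,\qquad q_C<\epsilon\ \text{ on }B,\qquad z_C(z)>1-\epsilon\ \text{ for }z\ge\epsilon. \tag{6}$$

**Corollary 2.** *Let $A,B$ be as in Theorem 1, let $d\ge2$ and $\epsilon>0$, and suppose that $w>1/d$ on $A$. There is a simple quasi-transitive graph $T_d[C']$, satisfying Eq. (5), such that*

1. *the related Ising model has $1/d\le z_c\le1/d+\epsilon$;*
2. *there is spin glass order for every $\mu\in A$;*
3. *the system is paramagnetic for every $\mu\in B$.*

Taking $B$ inside the region $w>1/d+\epsilon$ contradicts Eq. (2). There are two stronger consequences.

First, fix any nondegenerate symmetric law of $J$ with finite variance. The law of $\beta J$ depends continuously and injectively on $\beta>0$. So one may choose finitely many disjoint closed bounded intervals of $\beta$ in the region $w>1/d$, and declare each of them ordered or paramagnetic at will.

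Second, fix $r$ statistics $\mathbb Ef_1(K),\dots,\mathbb Ef_r(K)$. Among the symmetric laws supported on $r+2$ given large values of $|K|$, linear algebra provides two with the same statistics. By Corollary 2 there is a graph on which one of them orders and the other does not.

Thus only the inequality contained in Eq. (2) has a chance of being general. We prove it in two forms.

**Theorem 3.** *On any finite graph, let the $K_b$ be independent centred Gaussians with variances $v_b$, and put $V=\sum_bv_b$. For all vertices $x,y$ and all $s>0$,*
$$\big(\mathbb E\langle\sigma_x\sigma_y\rangle^2\big)^{1/2}\le\langle\sigma_x\sigma_y\rangle_{I,s}^{1/2}+\sqrt{2V}\,e^{-2s}, \tag{7}$$
*where $\langle\cdot\rangle_{I,s}$ refers to the ferromagnet with couplings $sv_b$.*

For weak couplings the ferromagnet of the mapping corresponds to $s=1$. On a simple graph with $N\ge2$ vertices and $v_b=\beta^2$, the choice $s=\log N$ gives
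$$\mathbb E\langle\sigma_x\sigma_y\rangle^2\le2\langle\sigma_x\sigma_y\rangle_{I,\log N}+2\beta^2/N^2. \tag{8}$$
No assumption on degrees, loops or dimension is needed.

The second form is elementary. Call a cell *series-parallel* if it is built from single bonds by series and parallel connections.

**Proposition 4.** *On a series-parallel cell, let the $K_b$ be independent and symmetric, with $w_b=\mathbb E\tanh^2K_b>0$. Then*
$$\mathbb E\langle\sigma_x\sigma_y\rangle^2\le\langle\sigma_x\sigma_y\rangle_I\qquad\text{for }z_b=w_b, \tag{9}$$
*and the inequality is strict unless the cell is a path.*

## 5. Series and parallel connections

For two cells in series, $\tanh k=\tanh k_1\tanh k_2$. Hence $q=q_1q_2$, and
$$\min(|k_1|,|k_2|)-\tfrac12\log2\le|k|\le\min(|k_1|,|k_2|). \tag{10}$$

For two cells in parallel, $k=k_1+k_2$. With $u_i=\tanh^2k_i$, the average of $\tanh^2k$ over the two signs is
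$$\frac{(u_1+u_2)(1+u_1u_2)-4u_1u_2}{(1-u_1u_2)^2}=1-\frac{(1-u_1)(1-u_2)(1+u_1u_2)}{(1-u_1u_2)^2}. \tag{11}$$
Therefore
$$q_1+q_2-4q_1q_2\le q\le q_1+q_2-q_1q_2, \tag{12}$$
and the upper bound is strict if $q_1q_2>0$. Moreover, since $|k_1+k_2|\ge|k_1|$ when the signs agree,
$$q\ge\tfrac12\max(q_1,q_2). \tag{13}$$
Eq. (13) also holds for any number of cells in parallel: group all but the best one together.

### 5.1. Proof of Proposition 4

Let $P$ be the probability that $x$ and $y$ are connected in bond percolation with parameters $w_b$. It obeys $P=P_1P_2$ in series and $P=P_1+P_2-P_1P_2$ in parallel. Both rules are strictly increasing on $(0,1)^2$. By induction and Eq. (12), $q\le P$, strictly if a parallel connection occurs.

On any graph, the random-cluster representation of the ferromagnet dominates percolation with parameters $z_b$ [11]. Hence $P\le\langle\sigma_x\sigma_y\rangle_I$. ∎

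On a regular Husimi tree of triangles, both susceptibilities are geometric series in the correlation across one triangle. By the strict inequality, $\chi_{SG}$ is still finite when $w$ equals the value of $z$ at which the ferromagnetic susceptibility diverges.

Symmetry cannot be dropped from Proposition 4. Double every bond of $T_2$, so that $z_c=2-\sqrt3$. Let $\tanh K$ equal $-1/4$ with probability $4/5$, and $t$ with probability $1/5$. As $t\to1$ we have $\mathbb E\tanh K\to0$ and $w\to1/4<z_c$, so the mapping predicts a paramagnet. But the double bond has
$$q\to\tfrac9{25}+\tfrac{16}{25}\big(\tfrac8{17}\big)^2>\tfrac12,$$
so $\chi_{SG}=\infty$ for $t$ close to 1.

### 5.2. Amplification

The following lemma is the spin glass version of the amplification of Moore and Shannon [12].

**Lemma 5.** *Let $0\le b<a\le1$ and $\epsilon>0$. For each cell $C$ there is a cell $\tilde C$ such that, for every $\mu\in\mathcal M$,*
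$$q_C\ge a\ \Rightarrow\ q_{\tilde C}>1-\epsilon,\qquad q_C\le b\ \Rightarrow\ q_{\tilde C}<\epsilon.$$
*Moreover, $z_C(z)\ge a$ implies $z_{\tilde C}(z)>1-\epsilon$.*

*Proof.* Let $\tilde C$ consist of $M$ parallel chains, each made of $L$ copies of $C$. By Eq. (12), $q_{\tilde C}\le Mq_C^L$.

For a lower bound we use Esseen's inequality [13]. If $X_1,X_2,\dots$ are independent and identically distributed, then
$$\sup_t\mathbb P\Big(\sum_{i\le M}X_i\in[t,t+1]\Big)\le c\,\big[M\,\mathbb E\min((X_1-X_2)^2,1)\big]^{-1/2},$$
with $c$ universal. For symmetric $X_i$, the last expectation is at least $\frac12\mathbb E\tanh^2X_1$. Summing over unit intervals gives
$$1-q_{\tilde C}=\mathbb E\operatorname{sech}^2k_{\tilde C}\le c'(Mq_C^L)^{-1/2}.$$
For the ferromagnet, $k_{\tilde C}\ge Mz_C^L$. Now fix $r\in(b,a)$, put $M=\lceil r^{-L}\rceil$, and take $L$ large. ∎

## 6. Proof of Theorem 1

The first three steps prove the following statement.

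**Proposition 6.** *For every ordered pair of distinct laws $\mu,\mu'\in\mathcal M$ there is a cell with $q_C(\mu)>q_C(\mu')$.*

The order is what makes this difficult: $\mu'$ may be the same Gaussian law as $\mu$ at a much lower temperature. We shall use the Fourier representation
$$\operatorname{sech}^2k=\int_{\mathbb R}\rho(\xi)e^{i\xi k}\,d\xi,\qquad\rho(\xi)=\frac{\xi}{2\sinh(\pi\xi/2)}>0. \tag{14}$$

### 6.1. First step: some cell distinguishes the two laws

Suppose that $q_C(\mu)=q_C(\mu')$ for all $C$. A single bond shows that the two laws have the same $w\in(0,1)$.

Fix $s>0$, and put $M=\lfloor s/w^L\rfloor$ paths of length $L$ in parallel. Let $t_i$ be the product of $\tanh K_b$ along the $i$th path. Under either law, $\mathbb E|\tanh K|^3<w$. So, as $L\to\infty$,
$$\sum_i\mathbb Et_i^2\to s,\qquad\sum_i\mathbb E|t_i|^3\to0.$$
By Lyapunov's theorem, $\sum_it_i$ converges in law to $N(0,s)$. The same is true of the effective coupling $\sum_i\operatorname{artanh}t_i$, because $|\operatorname{artanh}t-t|\le|t|^3$ for $|t|\le1/2$.

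Add one more bond in parallel and let $L\to\infty$. By Eq. (14), the characteristic functions satisfy
$$\int\rho(\xi)\,[\hat\mu(\xi)-\hat\mu'(\xi)]\,e^{-s\xi^2/2}\,d\xi=0\qquad\text{for all }s>0.$$
The integrand is even. Uniqueness of the Laplace transform in the variable $\xi^2$ gives $\hat\mu=\hat\mu'$, a contradiction.

It remains to treat the case in which the cell just found, say $D$, has the wrong order:
$$q_D(\mu)<q_D(\mu'). \tag{15}$$

### 6.2. Second step: strong bonds can weaken a cell

We show that, under Eq. (15), for every $\eta>0$ there is a cell $C$ with
$$v_C(\mu')<\eta\,v_C(\mu). \tag{16}$$

We start from a diamond hierarchical graph [14]. Let $H_0$ be a single bond. To form $H_j$, put $m_j$ copies of $H_{j-1}$ in parallel, and connect two such bundles in series.

Call the distance of a vertex from $x$ its *height*. In $H_j$ the heights run from $0$ to $2^j$, and the extreme heights contain only the terminals. Every bond joins two consecutive heights, and there are $M_j=m_1\cdots m_j$ bonds between any two consecutive heights. Let $\bar H_j$ be obtained by identifying all vertices of equal height. It is a chain of $2^j$ bundles of $M_j$ bonds.

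*The graph $H_j$ under $\mu$.* Let $g_1,g_2,\dots$ be independent standard Gaussians. By the central limit theorem, Eq. (10) and Fatou's lemma,
$$\liminf_{m_j\to\infty}\frac{v_{H_j}(\mu)}{m_j\,v_{H_{j-1}}(\mu)}\ge\mathbb E\min(g_1^2,g_2^2)=1-\frac2\pi>\frac13.$$
Choosing $m_1,\dots,m_j$ large enough in turn, we get
$$v_{H_j}(\mu)\ge3^{-j}M_j\,v(\mu). \tag{17}$$

*The graph $\bar H_j$ under $\mu'$.* Put $n=2^j$, and let $S_1,\dots,S_n$ be the couplings of the bundles. By Eq. (10), $k_{\bar H_j}^2\le\min_iS_i^2$. The variables $S_1^2/M_j$ are uniformly integrable, so
$$\limsup_{m_j\to\infty}\frac{v_{\bar H_j}(\mu')}{M_j\,v(\mu')}\le\mathbb E\min_{i\le n}g_i^2\le\frac\pi{n^2}.$$
The last inequality follows from $\mathbb P(|g|>t)\le e^{-t\sqrt{2/\pi}}$, which holds because the hazard rate of $|g|$ is increasing. Enlarging $m_j$ if necessary, we have
$$v_{\bar H_j}(\mu')\le4^{1-j}M_j\,v(\mu'). \tag{18}$$
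Thus, for $j$ large enough, $v_{\bar H_j}(\mu')<\eta\,v_{H_j}(\mu)$. We fix such a graph $H_j$.

*Switching between the two graphs.* By Eq. (15) and Lemma 5, there are cells $D_r$ with $q_{D_r}(\mu)\to0$ and $q_{D_r}(\mu')\to1$. In probability, $k_{D_r}\to0$ under $\mu$ and $|k_{D_r}|\to\infty$ under $\mu'$.

For each height, list the vertices of $H_j$ at that height and join consecutive ones by copies of $D_r$. Call the resulting cell $C_r$. Under $\mu$ the added couplings vanish, so $k_{C_r}\to k_{H_j}$ in probability.

Under $\mu'$, condition on the added couplings. They form a forest which does not touch the terminals. A gauge transformation fixing the terminals therefore makes them all nonnegative, and it leaves the law of the couplings of $H_j$ unchanged. As the added couplings tend to $+\infty$, the spins at each height are forced to agree. Hence $k_{C_r}\to k_{\bar H_j}$ in law.

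In both cases Eq. (4) bounds $|k_{C_r}|$ by a square integrable variable that does not depend on $r$. So the variances converge as well, and Eq. (16) holds for $C=C_r$ with $r$ large.

### 6.3. Third step: from variances to correlations

For a cell $C$ and an even integer $M$, let $C^M$ be the parallel connection of $M$ copies of $C$ and $M$ single bonds. Appendix A shows that, for each $\nu\in\mathcal M$,
$$\begin{aligned}
\liminf_{M\to\infty}\sqrt M\,[1-q_{C^M}(\nu)]&\ge\frac{\sqrt{2/\pi}}{\sqrt{v_C(\nu)+v(\nu)}},\\
\limsup_{M\to\infty}\sqrt M\,[1-q_{C^M}(\nu)]&\le\frac{c(\nu)}{\sqrt{v_C(\nu)+v(\nu)}},
\end{aligned} \tag{19}$$
where $c(\nu)$ *does not depend on $C$*.

Take $C$ as in Eq. (16). Replacing it by many parallel copies of itself, we may assume that
$$v_C(\mu')+v(\mu')<\eta\,[v_C(\mu)+v(\mu)].$$
Choose $\eta<2/(\pi c(\mu)^2)$. Then Eq. (19) gives $1-q_{C^M}(\mu)<1-q_{C^M}(\mu')$ for large even $M$. This proves Proposition 6.

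### 6.4. Proof for any compact sets

We treat the ferromagnet as one more point of $A$. Adjoin an isolated point $*$ to $A$, and put $q_C(*)=z_C(\epsilon)$. The series rule, Eq. (13) and the lower bound of Lemma 5 all hold at $*$.

The conclusion of Proposition 6 also holds for the pair $(*,\mu')$. Indeed, take a chain of $M$ bundles of $2M$ bonds, with $M$ even. Its ferromagnetic correlation is $\tanh^M(2M\operatorname{artanh}\epsilon)$, which tends to 1. By the first line of Eq. (19), its $q(\mu')$ is at most $(1-c/\sqrt M)^M$ for some $c>0$ and large $M$, which tends to 0.

We now follow the covering argument of the Stone–Weierstrass theorem. Fix $\mu\in A\cup\{*\}$. For each $\mu'\in B$, choose a cell and a number $b$ with $q(\mu')<b<q(\mu)$. Finitely many of the open sets $\{q<b\}$, say $n$, cover $B$. Amplify the corresponding cells with error $1/(4n)$, and connect them in series. The resulting cell $C_\mu$ satisfies
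$$q_{C_\mu}(\mu)\ge3/4,\qquad q_{C_\mu}\le1/4\ \text{ on }B.$$

Finitely many of the open sets $\{q_{C_\mu}>1/2\}$, say $n'$, cover $A\cup\{*\}$. Amplify the corresponding cells with error $1/(4n')$, and connect them in parallel. By Eqs. (12) and (13), the new cell has $q\ge3/8$ on $A\cup\{*\}$ and $q\le1/4$ on $B$. A last application of Lemma 5 gives Eq. (6).

Finally we remove the multiple bonds. Subdividing every bond once replaces $z$ by $z^2$, and $\mu$ by the law of the effective coupling of two bonds in series. This defines a continuous map from $\mathcal M$ to itself. It is injective, because it squares every even moment of $\tanh K$. Apply the result just proved to the images of $A$ and $B$, with $\epsilon^2$ in place of $\epsilon$, and then subdivide. ∎

## 7. Phase diagrams

### 7.1. Decorated Bethe lattices

We prove Corollary 2. Let $C$ be given by Theorem 1 with a small parameter $\epsilon_1\le1/d$. Let $C'$ be the series connection of $C$, a single bond and the mirror image of $C$. Then Sec. 3 applies, and
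$$q_{C'}=w\,q_C^2,\qquad z_{C'}=z\,z_C^2.$$
The ferromagnet is critical when $dz_{C'}=1$ [15]. Hence
$$\frac1d\le z_c\le\frac1{d(1-\epsilon_1)^2}.$$
Since $\min_Aw>1/d$, a small enough $\epsilon_1$ gives item 1, together with $dq_{C'}>1$ on $A$ and $dq_{C'}<1$ on $B$.

What remains is the usual threshold on a Bethe lattice (compare Ref. [16]), which we derive for completeness. Put $q=q_{C'}$. Let $x_n$ be the mean square magnetization at the top of a $d$-ary branch of depth $n$ with fixed boundary spins, so that $x_0=1$. The effective field at the top of a branch of depth $n+1$ is a sum of $d$ independent symmetric terms, each with $\mathbb E\tanh^2=qx_n$. Eqs. (12) and (13) give
$$\max\Big\{\tfrac12qx_n,\ dqx_n-2d(d-1)q^2x_n^2\Big\}\le x_{n+1}\le dqx_n. \tag{20}$$
In the same way, $\frac12qx_n\le Q_{n+1}\le(d+1)qx_n$.

If $dq>1$, there is $\delta>0$ such that $x_n\le\delta$ implies $x_{n+1}\ge x_n$. If instead $x_n>\delta$, then $x_{n+1}\ge q\delta/2$. Hence $\inf_nx_n>0$, and there is spin glass order.

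If $dq<1$, then $Q_n$ decays exponentially. Moreover, a vertex separated from $o$ by $n$ complete cells has mean square correlation at most $q^n$ with $o$. So $\chi_{SG}<\infty$. ∎

### 7.2. Random graphs

Ref. [3] points out that the free energy of a tree does not reflect its transitions. We therefore check that the same phenomenon appears in the free energy of a finite random graph.

Take $n$ vertices and $4n$ independent uniform pairs $b$ of distinct vertices. Join each pair by the cell of Theorem 1 with $\epsilon=1/10$. If $Z_b$ is the partition function of the isolated cell and $k_b$ its effective coupling, then
$$Z=2^n\prod_b\frac{Z_b}4\cdot P,\qquad P=2^{-n}\sum_\sigma\prod_b(1+\sigma_b\tanh k_b).$$
The factors before $P$ give the high temperature branch of the free energy. The remainder $\psi_n=n^{-1}\mathbb E\log P$ satisfies
$$\psi_n\to0\ \text{ for }\mu\in B,\qquad\psi_n<-1/5\ \text{ for }\mu\in A. \tag{21}$$

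The first statement follows from the standard second moment argument (compare Ref. [17]). Let $R$ be the mean of $n$ independent uniform signs. Then $\mathbb EP=1$ and, since $q_C<1/8$,
$$\mathbb EP^2\le\mathbb Ee^{4q_CnR^2}\le(1-8q_C)^{-1/2}.$$
So $\mathbb P(P\ge1/2)$ is bounded away from zero. Resampling one pair and its couplings changes $\log P$ by at most $2|k_b|+2|k_b'|$. The Efron–Stein inequality then gives $\operatorname{Var}\log P=O(n)$. It follows that $-O(\sqrt n)\le\mathbb E\log P\le0$.

For the second statement, use $\frac12(\sqrt{1+t}+\sqrt{1-t})\le1-t^2/8$ and the subadditivity of the square root. They give
$$\mathbb E\sqrt P\le2^{n/2}(1-q_C/8)^{4n}.$$
By Jensen's inequality, $\psi_n\le\log2-q_C<-1/5$.

## 8. The case of the Gaussian measure

We prove Theorem 3. The idea is to manufacture a symmetric sample, together with one of its Gibbs configurations, from a sample on the Nishimori line.

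### 8.1. The couplings seen from a Gibbs configuration

Write $K_b=\sqrt{v_b}\,g_b$, where $g$ has the standard Gaussian law $\gamma$. For a graph with $N$ vertices, put
$$a(\sigma)_b=\sqrt{v_b}\,\sigma_b,\qquad Z(g)=2^{-N}\sum_\sigma e^{g\cdot a(\sigma)},\qquad\nu_\sigma(dg)=\frac{e^{g\cdot a(\sigma)}}{Z(g)}\,\gamma(dg).$$
By gauge invariance the mass of $\nu_\sigma$ does not depend on $\sigma$. Its average over $\sigma$ is 1, so each $\nu_\sigma$ is a probability measure.

Let $\Pi$ be the joint law of $(g,\sigma)$, where $\sigma$ is drawn from the Gibbs measure of $g$. Under $\Pi$, the configuration $\sigma$ is uniform and $g$ has conditional law $\nu_\sigma$.

The density of $\nu_\sigma$ is proportional to $\exp(-U(g)+g\cdot a(\sigma))$, where
$$U(g)=\tfrac12|g|^2+\log Z(g).$$
The function $U$ does not depend on $\sigma$. Its gradient is Lipschitz, and $\nabla^2U\ge I$ because $\log Z$ is convex.

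### 8.2. A diffusion driven by Nishimori couplings

Let $\sigma$ be uniform, let $X_0$ have law $\gamma$, and let $W$ be a standard Brownian motion, all independent. Define
$$Y_t=t\,a(\sigma)+\sqrt2\,W_t,\qquad X_t=X_0-\int_0^t\nabla U(X_u)\,du+Y_t. \tag{22}$$
Given $\sigma$, the process $X$ is the Langevin diffusion with invariant law $\nu_\sigma$. Since $\nabla^2U\ge I$, the Bakry–Émery theorem [18] shows that its relative entropy with respect to $\nu_\sigma$ decays at least as fast as $e^{-2t}$. Initially,
$$\mathrm{KL}(\gamma\,\|\,\nu_\sigma)=\mathbb E\log Z\le\log\mathbb EZ=V/2.$$
So the law $\Pi'$ of $(X_{2s},\sigma)$ satisfies
$$\mathrm{KL}(\Pi'\,\|\,\Pi)\le\tfrac12Ve^{-4s}. \tag{23}$$

Put $\chi=\sigma_x\sigma_y$ and $q'=\mathbb E\big[\mathbb E(\chi\mid X_{2s})^2\big]$. By Eq. (22), $X_{2s}$ is a function of $X_0$ and $(Y_t)_{t\le2s}$ alone. For these data, the endpoint $Y_{2s}$ is a sufficient statistic for $\sigma$. Hence
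$$q'\le\mathbb E\big[\mathbb E(\chi\mid Y_{2s})^2\big]. \tag{24}$$
The components of $Y_{2s}/(2\sqrt s)$ are $\sqrt{\lambda_b}\,\sigma_b$ plus independent standard Gaussians, where $\lambda_b=sv_b$. This is the Gaussian model on the Nishimori line.

We now use Theorem 3.6 of Ref. [9]. Suppose that uniform spins are observed through independent symmetric channels on the bond variables $\sigma_b$. Then the mean square posterior correlation of $x$ and $y$ is at most their connection probability in bond percolation. The parameter of each bond is the mean square posterior correlation for that bond alone.

In our case, with $h_b$ of law $N(\lambda_b,\lambda_b)$, this parameter is
$$\mathbb E\tanh^2h_b\le1-(\mathbb E\operatorname{sech}h_b)^2=1-e^{-\lambda_b}\le\tanh\lambda_b.$$
By Eq. (24) and the random-cluster domination used in Sec. 5.1,
$$q'\le\langle\sigma_x\sigma_y\rangle_{I,s}. \tag{25}$$

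### 8.3. Removing the approximation

Let $p_\pm(g)$ be the joint densities of $\chi=\pm1$ and $g$ under $\Pi$, and let $p'_\pm$ be those under $\Pi'$. Put $q=\mathbb E\langle\sigma_x\sigma_y\rangle^2$ and
$$F(u,u')=\frac{u^2-u'^2}{\sqrt{u^2+u'^2}}.$$
Then $\sqrt q=\|F(\sqrt{p_+},\sqrt{p_-})\|_{L^2}$, and similarly for $q'$. In polar coordinates $F=r\cos2\theta$, so $F$ is 2-Lipschitz. The squared Hellinger distance is at most the relative entropy. By Eq. (23),
$$|\sqrt q-\sqrt{q'}|\le2\Big(\sum_\pm\int\big(\sqrt{p_\pm}-\sqrt{p'_\pm}\big)^2\Big)^{1/2}\le\sqrt{2V}\,e^{-2s}.$$
Together with Eq. (25), this proves Eq. (7). ∎

## 9. Conclusions

The exponential overlap condition does not make the mapping exact. On graphs satisfying it, the ordered and paramagnetic phases can be prescribed on any two disjoint compact sets of symmetric laws of finite variance inside the ordered region of a Bethe lattice, with almost no change in the Ising critical point. The graph depends on the two sets and its degrees may be large. The construction says nothing about hypercubic lattices.

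What can remain of the mapping is the inequality (9). We have proved it on series-parallel cells, and we have shown that it can fail for asymmetric laws. For Gaussian couplings on arbitrary finite graphs we have proved it up to a logarithmic factor in the coupling and a small additive error. We have not been able to remove this factor, so Theorem 3 does not bound the critical point of a fixed infinite graph. Whether Eq. (9) holds on every graph for all symmetric couplings is the natural remaining question.

## Appendix A. Local limit inequalities

We prove Eq. (19). Let $\phi$ be the product of the characteristic functions of $K$ and $k_C$ under $\nu$, and put $\tau^2=v_C(\nu)+v(\nu)$. The function $\phi$ is real, and $\phi(\xi/\sqrt M)^M\to e^{-\tau^2\xi^2/2}$. By Eq. (14),
$$\sqrt M\,[1-q_{C^M}(\nu)]=\int\rho(\xi/\sqrt M)\,\phi(\xi/\sqrt M)^M\,d\xi.$$
For even $M$ the integrand is nonnegative. Since $\rho(0)=1/\pi$, Fatou's lemma gives the lower bound.

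For the upper bound, choose $\delta>0$, depending only on $\nu$, such that $|\hat\nu(\xi)|\le e^{-v(\nu)\xi^2/4}$ for $|\xi|\le\delta$. The same bound then holds for $|\phi|$. Let
$$f(k)=c_\delta\left[\frac{\sin^2(\delta k/2)}{k^2}+\frac{\cos^2(\delta k/2)}{(k-\pi/\delta)^2}\right].$$
This is a multiple of a Fejér kernel plus one of its translates, so its Fourier transform is supported in $[-\delta,\delta]$. The bracket is bounded below by a multiple of $(1+k^2)^{-1}$, so we can choose $c_\delta$ with $f\ge\operatorname{sech}^2$. Then
$$1-q_{C^M}(\nu)\le\mathbb Ef(k_{C^M})\le\frac{\|f\|_1}{2\pi}\int_{-\delta}^{\delta}|\phi(\xi)|^M\,d\xi.$$
By dominated convergence, $\sqrt M$ times the right-hand side tends to $\|f\|_1/(\sqrt{2\pi}\,\tau)$. This is the upper bound, with $c(\nu)=\|f\|_1/\sqrt{2\pi}$.
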